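# BOOSTING WEAK SUPPORT ESTIMATES BY VOTING IN GAUSSIAN COMPRESSIVE SENSING

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fusion methods in Compressive Sensing (CS) turn the votes of several support estimates into weights for Weighted ℓ₁-minimization (Wℓ₁). This article shows that extremely poor estimates suffice. Consider a fixed $K$-sparse signal in $\mathbb R^n$, a Gaussian matrix, and Gaussian or zero noise. Suppose that an arbitrary estimator, given $m$ measurements, picks each correct location with probability at least $(K/n)^\gamma$ and each wrong one with probability at most $(K/n)^\alpha$, where $0<\gamma<\alpha\le1$. For any fixed $R>(\sqrt\alpha-\sqrt\gamma)^{-2}$, voting over random projections of $Rm$ measurements finds all but $o(K)$ of the support with high probability. With $9K$ further measurements, Wℓ₁ reconstructs the signal, exactly if there is no noise. This holds as $K\to\infty$ and $K/n\to0$ with $\log(n/K)\le m^{1/8}$. No factor below $(\sqrt\alpha-\sqrt\gamma)^{-2}$ locates the support at every noise level. For random binary signals with $K=\lfloor n^\theta\rfloor$ and a fixed signal-to-noise ratio, we deduce that polynomial-time support recovery has an all-or-nothing threshold, without any hardness assumption. The location of this threshold is not determined.**

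***Index Terms*—Weighted ℓ₁-minimization, fusion of support estimates, computational threshold, hypercontractivity**

## I. INTRODUCTION

In Compressive Sensing (CS), a signal $x\in\mathbb R^n$ whose support $T$ has size $K\ll n$ is to be found from

$$y=\Phi x+v. \tag{1}$$

Throughout, $\Phi$ has independent $\mathcal N(0,1)$ entries. The noise $v$ is independent of $\Phi$ and has independent $\mathcal N(0,\sigma^2)$ entries, with $\sigma\ge0$. Write $\Lambda=\log(n/K)$. When $K/n$ is small, standard ℓ₁-minimization needs about $2K\Lambda$ measurements [1]. A *support estimator* is any procedure, possibly randomized, that maps $(\Phi,y)$ to a set $\hat T$ of locations. Greedy pursuits are the usual examples.

*Motivation and Relation to Prior Work:* Narayanan, Sahoo and Makur [2] let several greedy pursuits vote on the support and pass the votes to Weighted ℓ₁-minimization (Wℓ₁). Their guarantee improves on that of ℓ₁-minimization when the estimates are already mostly correct. This leaves open the basic question about fusion: how poor can the estimates be, and how many measurements does it take to repair them?

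Suppose that an estimator uses $m$ measurements and returns $K$ locations, of which only a fraction $(K/n)^\gamma$ are correct. Independent repetitions need about $(n/K)^\gamma m$ measurements merely to see most correct locations once. We show that slightly more than $m/(1-\sqrt\gamma)^2$ measurements suffice, provided that the estimator treats the columns symmetrically and every correct location has this small chance of being picked. The estimator is used as a black box. The results are asymptotic and are as follows.

- Theorem 1 gives the recovery guarantee for any fixed signal. Proposition 1 shows that its factor is optimal among support guarantees valid at all noise levels.
- Theorem 2, the main tool, bounds how often random projections of one Gaussian matrix fall in an arbitrary rare set.
- Theorem 3 obtains the same factor for random binary signals even if the estimator works only with inverse-polynomial probability.
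- Theorem 4 deduces an all-or-nothing threshold for polynomial-time recovery of these signals. It also shows that correlation thresholding can be beaten at recovering almost all of the support if and only if it can be beaten, by a power of $n$, at recovering a vanishing part.

## II. PRIOR WORKS

Wℓ₁ minimizes $\|\tilde x\|_{1,w}=\sum_iw(i)|\tilde x(i)|$ subject to $\|\Phi\tilde x-y\|_2\le\epsilon$. Friedlander et al. [3] proved that it tolerates a weaker restricted isometry condition when more than half of a given support estimate is correct. The method of [2] uses $w(i)=1-G_i/L$, where $G_i$ of $L$ pursuits pick location $i$. Khajehnejad et al. [4] obtained a nearly correct estimate from a first ℓ₁ step, and so improved the ℓ₁ threshold for certain amplitude distributions. Fusion of pursuits appears in [5], voting across sensors in [6], and voting over subsamples in stability selection [7].

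Reeves, Xu and Zadik [8] proved an all-or-nothing transition for sparse binary regression with unlimited computation. For efficient methods, there is evidence of hardness from the optimization landscape [9] and from low-degree polynomials [10], and there are thresholds for message passing [11]. Those results concern restricted classes of algorithms. Reductions that amplify an arbitrary weak algorithm go back to boosting [12], and have been developed for the planted clique problem in [13], [14].

Theorem 2 is an analogue of Nelson's hypercontractive inequality [15] and Borell's reverse inequality [16]. Reverse hypercontractivity was used to enlarge decision regions in [17]. The classical inequalities concern added Gaussian noise, and they do not suffice here: generating noise that preserves the law of (1) requires knowing $x$. Lemma 1 below follows the method of Klartag and Regev [18], and Lemma 2 uses the entropy method for self-bounding functions [19]. To our knowledge, Theorem 2 and the resulting recovery guarantees are new.

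## III. PROPOSED VOTING AND WEIGHTING STRATEGY

Split the measurements into a block $(\Phi_1,y_1)$ with $N$ rows and a block $(\Phi_2,y_2)$ with $9K$ rows. A *random projection* is a uniformly distributed $m\times N$ matrix $O$ with orthonormal rows. The pair $(O\Phi_1,Oy_1)$ has exactly the law of $m$ measurements of $x$, at the same noise level. Algorithm 1 lets an estimator $\mathcal A$ vote on many such pairs. Even a correct location may receive a vanishing share of the votes, so the weights are graded by rank.

---

**Algorithm 1** Projection voting followed by Wℓ₁

**Require:** $(\Phi_1,y_1)$, $(\Phi_2,y_2)$, $\mathcal A$, $m$, $K$, $L$ and $\sigma$

1. For $l=1,\dots,L$, independently draw a random projection $O_l$ and compute $\hat T_l=\mathcal A(O_l\Phi_1,O_ly_1)$.
2. Let $G_i$ count the sets $\hat T_l$ that contain $i$. Rank the locations from $1$ to $n$ by decreasing $G_i$, breaking ties by index.
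3. Set $w(i)=2\sqrt{\log(1+\operatorname{rank}(i)/K)}$.
4. Return $\hat x\in\arg\min\|\tilde x\|_{1,w}$ subject to $\|\Phi_2\tilde x-y_2\|_2\le4\sigma\sqrt K$.

---

### A. Theoretical Analysis of Algorithm 1

**Theorem 1:** Fix $0<\gamma<\alpha\le1$ and $0<\rho<\sqrt\alpha-\sqrt\gamma$. Consider any sequence of signals and noise levels with $K\to\infty$, $\Lambda\to\infty$ and $\Lambda\le m^{1/8}$. Suppose that the output $\hat T$ of $\mathcal A$ on $m$ measurements of $x$ satisfies

$$\mathbb P(i\in\hat T)\ge(K/n)^\gamma\ \ (i\in T),\qquad \mathbb P(i\in\hat T)\le(K/n)^\alpha\ \ (i\notin T). \tag{2}$$

Run Algorithm 1 with $N=\lceil m/\rho^2\rceil$ and $L=\lceil n/K\rceil$. With probability tending to one:

(a) the $K$ top-ranked locations include all but $o(K)$ elements of $T$;

(b) $\|\hat x-x\|_2\le8\sigma$. In particular, $\hat x=x$ when $\sigma=0$.

The difficulty is that all $L$ runs share the same data. Two lemmas control this dependence. Call a function $h$ of a matrix *invariant* if $h(QY)=h(Y)$ for every orthogonal $Q$. For random variables, $\|\cdot\|_s$ denotes the $L^s$ norm. No bound below depends on the number $d$ of columns.

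**Lemma 1:** Let $Y$ be an $\ell\times d$ standard Gaussian matrix with first row $Y_1$, and let $q=\lfloor\ell^{1/6}\rfloor$. Let $h$ be invariant, with $0\le h\le e^q$ and $\mathbb Eh(Y)=1$. Put $r=\mathbb E[h(Y)\mid Y_1]$. There is an absolute constant $C$ such that, for all large $\ell$,

$$\mathbb P\big(|r-1|>C\ell^{-1/12}\big)\le2e^{-q}.$$

*Proof:* Let $D\subset\mathbb R^d$ have Gaussian measure $p\ge e^{-q}$, and put $\chi=1_D/p$. Write $h=\sum_jh_j$ and $\chi=\sum_j\chi_j$ for the Hermite expansions by degree.

Hypercontractivity [15] gives $\|h_j\|_q\le q^{j/2}\|h_j\|_2$. The assumptions on $h$ give $\|h\|_{q/(q-1)}\le e$. Applying Hölder's inequality to $\|h_j\|_2^2=\mathbb E[hh_j]$ yields $\|h_j\|_2\le e\,q^{j/2}$. The same bound holds for $\chi_j$. Also, $\|h\|_2\|\chi\|_2\le e^q$.

Let $z,z'$ be independent uniform unit vectors in $\mathbb R^\ell$. By invariance,

$$\mathbb E[r\mid Y_1\in D]=\mathbb E[h(Y)\chi(Y_1)]=\mathbb E\big[h(Y)\,\mathbb E_z\chi(z^\top Y)\big].$$

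The degree-$j$ component of $\mathbb E_z\chi(z^\top Y)$ is $\mathbb E_z\chi_j(z^\top Y)$. Its squared norm is $\mu_j\|\chi_j\|_2^2$, where $\mu_j=\mathbb E\langle z,z'\rangle^j$. For odd $j$, $\mu_j=0$. For even $j$, the numbers $\mu_j$ decrease and satisfy $\mu_j\le(j/\ell)^{j/2}$. Splitting the expansion at degree $2q$ and using Cauchy–Schwarz gives

$$\big|\mathbb E[r\mid Y_1\in D]-1\big|\le e^2\sum_{j=2,4,\dots,2q}\Big(\frac{2q^5}{\ell}\Big)^{j/4}+e^q\Big(\frac{2q}{\ell}\Big)^{q/2}\le C\ell^{-1/12}.$$

Therefore neither $\{r>1+C\ell^{-1/12}\}$ nor $\{r<1-C\ell^{-1/12}\}$ can have measure at least $e^{-q}$. □

From now on, $\rho\in(0,1)$ is fixed, $N=\lceil m/\rho^2\rceil$, and $Z$ is an $N\times d$ standard Gaussian matrix whose first $m$ rows form $X$. Put

$$\kappa_0=\frac{\rho^2}{1-\rho^2},\qquad\vartheta=\exp(-m^{1/7}).$$

**Lemma 2:** Fix $\kappa>\kappa_0$ and $\lambda_0>0$. For all large $m$, the following holds for every invariant $g$ with values in $[\vartheta,1]$. If $M=\mathbb E[g(Z)\mid X]$, then

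$$F(\lambda)=\Big(\frac1\lambda-\kappa\Big)\log\mathbb E\,(e/M)^\lambda,$$

extended continuously at zero, is nonincreasing on $[-\lambda_0,\lambda_0]$.

*Proof:* Fix the first $m-1$ rows, and let $\mathbb E'$ average over row $m$. Set

$$M'=\mathbb E'M,\quad r=M/M',\quad b=\log(e/M),\quad b'=\log(e/M').$$

Then $b,b'\ge1$ and $b=b'-\log r$. All $o(1)$ terms in this proof are uniform in $g$, in $\lambda$ and in the fixed rows.

The function $h=g/M'$ is an invariant probability density on the remaining $\ell=N-m+1$ rows, and $r$ is its one-row marginal. It is bounded by $1/M'\le1/\vartheta\le e^q$. By Lemma 1, $|\log r|=o(1)$ outside an event of probability at most $2e^{-q}$. On that event, $|\log r|\le m^{1/7}$ still holds.

Let $\varphi(z)=z\log z-z+1$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. All $\ell$ marginals of $h$ agree, so

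$$\ell\,\mathbb E'\varphi(r)\le\log(1/M')\le b'. \tag{3}$$

Write $\operatorname{Ent}W=\mathbb E\varphi(W)-\varphi(\mathbb EW)$, and define $\operatorname{Ent}'$ likewise using $\mathbb E'$. The identity $\varphi(e^s)=\int_0^sze^z\,dz$ shows that

$$\tfrac12s^2e^{-|s|}\le\varphi(e^s)\le\tfrac12s^2e^{|s|}.$$

Hence $\varphi(r^{-\lambda})\le(1+o(1))\lambda^2\varphi(r)$ outside the exceptional event. That event contributes at most

$$\lambda^2m^{2/7}\exp(\lambda_0m^{1/7}-q)=\lambda^2\,o(1/m)$$

to $\mathbb E'\varphi(r^{-\lambda})$. Since $m/\ell\to\kappa_0$, (3) gives

$$m\operatorname{Ent}'(e^{\lambda b})\le m\,e^{\lambda b'}\,\mathbb E'\varphi(r^{-\lambda})\le(\kappa_0+o(1))\lambda^2b'e^{\lambda b'}.$$

Discarding the exceptional event also gives $\mathbb E'[be^{\lambda b}]\ge(1-o(1))b'e^{\lambda b'}$. Thus, for large $m$,

$$m\operatorname{Ent}'(e^{\lambda b})\le\kappa\lambda^2\,\mathbb E'[be^{\lambda b}].$$

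The entropy of a function of independent variables is at most the sum of its expected one-variable entropies [19, Ch. 4]. As $b$ is symmetric in the rows of $X$,

$$\operatorname{Ent}(e^{\lambda b})\le\kappa\lambda^2\,\mathbb E[be^{\lambda b}].$$

For $\psi(\lambda)=\log\mathbb Ee^{\lambda b}$, this reads $\lambda\psi'-\psi\le\kappa\lambda^2\psi'$. Dividing by $\lambda^2$ gives $F'\le0$. □

**Theorem 2:** Let $t\to\infty$ with $t\le m^{1/8}$. For a measurable $f:\mathbb R^{m\times d}\to[0,1]$, put $U(Z)=\mathbb E_Of(OZ)$, where $O$ is a random projection.

(i) Fix $\gamma>0$ and $u>\gamma/(1-\rho^2)$. If $\mathbb Ef(X)\ge e^{-\gamma t}$, then
$$\mathbb P(U\le e^{-ut})\le e^{-\eta t}.$$

(ii) Fix $\alpha\in(\rho^2,1]$ and $0<u<(\sqrt\alpha-\rho)^2/(1-\rho^2)$. If $\mathbb Ef(X)\le e^{-\alpha t}$, then
$$\mathbb P(U\ge e^{-ut})\le e^{-(1+\eta)t}.$$

Both bounds hold for all large $t$, uniformly in $f$ and $d$. The constant $\eta\in(0,1)$ depends only on the fixed parameters.

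*Proof:* Let $B$ be the event to be bounded, and assume $\delta=\mathbb P(B)>0$. Since $U$ is invariant, so is $g=\max(1_B,\vartheta)$. Define $M$ as in Lemma 2. Multiplying $Z$ by a uniform orthogonal matrix shows that

$$\mathbb E[f(X)M]=\mathbb E[f(X)g(Z)]=\mathbb E[Ug]. \tag{4}$$

(i) As $1+\kappa_0=1/(1-\rho^2)$, we can choose $\kappa_0<\kappa<\kappa_1$ with $(1+\kappa_1)\gamma<u$. The inequalities $F(1/\kappa_1)\le F(-1)$ and $\mathbb EM\ge\delta$ give

$$\big(\mathbb EM^{-1/\kappa_1}\big)^{\kappa_1}\le(e/\delta)^{C_1},\qquad C_1=\frac{\kappa_1(1+\kappa)}{\kappa_1-\kappa}.$$

By (4), $\mathbb E[fM]\le e^{-ut}+\vartheta\le2e^{-ut}$. Hölder's inequality and $f\le1$ now yield

$$e^{-(1+\kappa_1)\gamma t}\le(\mathbb Ef)^{1+\kappa_1}\le\mathbb E[fM]\,\big(\mathbb EM^{-1/\kappa_1}\big)^{\kappa_1}\le2e^{-ut}(e/\delta)^{C_1}.$$

This proves (i) for any $\eta<(u-(1+\kappa_1)\gamma)/C_1$.

(ii) Since $\vartheta\le e^{-2t}$, we may assume $\delta\ge\vartheta$. Then $\mathbb EM\le2\delta\le e\delta$. For $\kappa>\kappa_0$, set

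$$\omega=\frac{\rho(\sqrt\alpha-\rho)}{1-\rho^2}\in(0,1),\qquad s=\frac{\kappa+\omega}{\kappa(1-\omega)}>1.$$

These satisfy

$$\frac{1+\kappa}{1+s\kappa}=1-\omega,\qquad1-\frac1s=\frac{(1+\kappa)\omega}{\kappa+\omega}.$$

The inequality $F(-s)\ge F(-1)$ therefore gives $\|M\|_s\le e\,\delta^{1-\omega}$. By (4) and Hölder's inequality,

$$e^{-ut}\delta\le\mathbb E[fM]\le e^{-\alpha t(1-1/s)}\,e\,\delta^{1-\omega}.$$

Rearranging,

$$\frac{\log(1/\delta)}{t}\ge\frac{(1+\kappa)\alpha}{\kappa+\omega}-\frac u\omega-o(1).$$

As $\kappa\downarrow\kappa_0$, the first term on the right tends to $\sqrt\alpha/\rho$. The assumption on $u$ says that $u/\omega<\sqrt\alpha/\rho-1$. A fixed $\kappa$ close to $\kappa_0$ makes the difference larger than one. □

**Corollary 1:** Let $\alpha,\gamma,\rho$ be as in Theorem 1 and $t$ as in Theorem 2. Perform step 1 of Algorithm 1 with $L=\lceil e^t\rceil$. There are constants $u_1,\eta\in(0,1)$, depending only on $\alpha,\gamma,\rho$, such that the following holds for large $t$ with $G_0=\frac12e^{(1-u_1)t}$. If a property of $\hat T$ has probability $p$ in one run and holds in $G$ of the $L$ runs, then

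$$\begin{aligned}p\ge e^{-\gamma t}&\implies\mathbb P(G<G_0)\le2e^{-\eta t},\\ p\le e^{-\alpha t}&\implies\mathbb P(G\ge G_0)\le2e^{-(1+\eta)t}.\end{aligned}$$

*Proof:* Write $y_1=\Phi_1x+\sigma z$ with $z$ standard Gaussian, and take $Z=[\Phi_1\ z]$. For fixed $x$ and $\sigma$, the input to run $l$ is a function of $O_lZ$. Let $f$ be the probability of the property given that input. Then $\mathbb Ef=p$, and given $Z$, the count $G$ is binomial with parameters $L$ and $U(Z)$.

Since $\sqrt\gamma<\sqrt\alpha-\rho$, we can choose

$$\frac{\gamma}{1-\rho^2}<u_1<u_2<\frac{(\sqrt\alpha-\rho)^2}{1-\rho^2}<1.$$

If $U>e^{-u_1t}$, the binomial mean is at least $2G_0$. If $U<e^{-u_2t}$, it is at most $G_0/2$. In either case, the Chernoff bound puts $G$ on the wrong side of $G_0$ with probability at most $e^{-G_0/6}\le e^{-2t}$. Theorem 2 bounds the probability that $U$ fails the relevant inequality. □

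*Proof of Theorem 1:* Apply Corollary 1 with $t=\Lambda$ to each property "$i\in\hat T$". The set $\{i:G_i\ge G_0\}$ differs from $T$ in at most $4Ke^{-\eta\Lambda}$ locations on average. With probability tending to one, it differs in at most $\xi K$ locations, where $\xi=e^{-\eta\Lambda/2}$. On this event, all but $\xi K$ elements of $T$ have rank at most $(1+\xi)K$. This proves (a).

On the same event, since $\xi\Lambda\to0$,

$$\sum_{i\in T}w(i)^2\le4\sum_{r\le(1+\xi)K}\log(1+r/K)+4\xi K\log(1+n/K)=(8\log2-4+o(1))K.$$

Also, $\sum_ie^{-w(i)^2/2}=\sum_{r=1}^n(1+r/K)^{-2}\le K$. A standard normal variable $\zeta$ satisfies $\mathbb E(|\zeta|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$. Let $\Delta$ be the expected squared distance from a standard Gaussian vector to the subdifferential of $\|\cdot\|_{1,w}$ at $x$. It follows that, eventually,

$$\Delta\le\sum_{i\in T}(1+w(i)^2)+\sum_{i\notin T}e^{-w(i)^2/2}\le3.6K.$$

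We use the standard Gaussian recovery bound [20, Secs. 3–4]. With $m_2$ measurements and noise norm at most the tolerance $\epsilon$, every minimizer obeys

$$\|\hat x-x\|_2\le\frac{2\epsilon}{\big(\sqrt{m_2-1}-\sqrt\Delta-\tau\big)_+}$$

except with probability $e^{-\tau^2/2}$. It applies because $w$ is independent of the second block. Take $m_2=9K$, $\epsilon=4\sigma\sqrt K$ and $\tau=\sqrt K/20$. The noise condition holds with probability tending to one, and the denominator is eventually at least $\sqrt K$. This proves (b). □

*Remark 1:* An estimator that treats the columns symmetrically and returns at most $K$ locations on average meets the second condition in (2) for every $\alpha<1$. Any ratio $N/m>(1-\sqrt\gamma)^{-2}$ then suffices. If each correct location is picked with probability $0.01$, or even $(K/n)^{o(1)}$, any fixed ratio above one suffices.

*Remark 2:* Random subsets of rows cannot replace random projections. Consider an estimator that returns $T$ when some row of $\Phi$ falls in a fixed set of probability $p/m$, and otherwise returns nothing. For small $p$, it picks each correct location with probability about $p$ and never errs. Yet with probability $1-O(p)$, no subset of $N=O(m)$ rows produces any vote.

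*Remark 3:* Part (a) uses only that the rows of the data are independent, identically distributed, centered Gaussian vectors. It therefore also holds for Gaussian designs with arbitrary unknown covariance.

## IV. CONSEQUENCES FOR POLYNOMIAL-TIME RECOVERY

Fix $\theta\in(0,1)$ and $\nu>0$. In this section, $K=\lfloor n^\theta\rfloor$, the set $T$ is uniformly random, $x=1_T$ and $\sigma^2=\nu K$. Put

$$V=K+\sigma^2,\qquad m(c)=\lceil2cV\Lambda\rceil.$$

An algorithm *recovers* $T$ if its output differs from $T$ in $o(K)$ locations with probability tending to one. Running time is counted in the real-number model, with real constants and exact Gaussian samples allowed. By permuting the columns at random, we may assume that every estimator treats them symmetrically. Its performance is then the same for each fixed $T$.

### A. Optimality of the Factor

*Correlation thresholding* uses $\zeta_i=\langle\phi_i,y\rangle/\|y\|_2$, where $\phi_i$ is column $i$ of $\Phi$. Given $T$ and $y$,

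$$\zeta_i\sim\mathcal N(0,1)\ \ (i\notin T),\qquad\zeta_i\sim\mathcal N\big(\|y\|_2/V,\,1-1/V\big)\ \ (i\in T). \tag{5}$$

Moreover, $\|y\|_2^2/V$ is chi-squared with $m$ degrees of freedom. Let $m=m(c)$ with $0<c<\alpha\le1$, and let $\hat T=\{i:\zeta_i\ge\sqrt{2\alpha\Lambda}\}$. Gaussian tail estimates give

$$\begin{aligned}\mathbb P(i\in\hat T)&=(K/n)^{(\sqrt\alpha-\sqrt c)^2+o(1)}&&(i\in T),\\ \mathbb P(i\in\hat T)&\le\tfrac12(K/n)^\alpha&&(i\notin T).\end{aligned} \tag{6}$$

Conversely, the mutual information between $T$ and $m$ measurements is at most $\frac m2\log(1+1/\nu)\le m/(2\nu)$. There are at least $e^{K\Lambda}$ possible supports, and only $e^{o(K\Lambda)}$ of them lie within distance $o(K)$ of a given set. By Fano's inequality, recovery from $m(c)$ measurements by any method requires

$$c\ge\nu/(1+\nu). \tag{7}$$

**Proposition 1:** Let $0<\gamma<\alpha\le1$ and $0<R<(\sqrt\alpha-\sqrt\gamma)^{-2}$. There are $c$ and $\nu$ such that correlation thresholding with $m=m(c)$ satisfies (2) for large $n$, while no method recovers $T$ from $\lceil Rm\rceil$ measurements.

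*Proof:* Choose $c$ with $(\sqrt\alpha-\sqrt\gamma)^2<c<\alpha$ and $Rc<1$. Then (6) implies (2). Choose $\nu$ with $Rc<\nu/(1+\nu)$ and apply (7). □

### B. Estimators That Rarely Succeed

Voting on small sets of locations removes the need for the estimator to work on typical inputs.

**Theorem 3:** Fix $a,c>0$ and $0<\gamma<\min\{1,\theta/(1-\theta)\}$. Suppose that, for infinitely many $n$, an estimator using $m(c)$ measurements satisfies

$$\mathbb P\big(|\hat T|\le K,\ |\hat T\cap T|\ge K(K/n)^\gamma\big)\ge n^{-a}. \tag{8}$$

Then, for every fixed $c'>c/(1-\sqrt\gamma)^2$, the set $T$ can be recovered from $m(c')$ measurements along the same values of $n$. This takes polynomially many calls to the estimator and polynomial additional time.

*Proof:* Replace any output of more than $K$ locations by the empty set. Choose $\gamma<\gamma_1<\alpha<1$ and $0<\rho<\sqrt\alpha-\sqrt{\gamma_1}$ with $c/\rho^2<c'$. Fix an integer $j$ with $j(\gamma_1-\gamma)(1-\theta)>a$.

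The assumption on $\gamma$ ensures that $k=K(K/n)^\gamma\to\infty$. By symmetry, for large $n$ every set $J$ of $j$ locations satisfies

$$\begin{aligned}\mathbb P(J\subset\hat T)&\ge n^{-a}\big((k-j)/K\big)^j\ge e^{-\gamma_1j\Lambda}&&\text{if }J\subset T,\\ \mathbb P(J\subset\hat T)&\le\big(K/(n-K)\big)^j\le e^{-\alpha j\Lambda}&&\text{if }J\cap T=\emptyset.\end{aligned}$$

Apply Corollary 1 with $t=j\Lambda$ and with $\gamma_1$ in place of $\gamma$. Call $J$ *heavy* if at least $G_0$ outputs contain it. By Markov's inequality, with probability tending to one:

- only $o(K^j)$ of the $j$-subsets of $T$ are not heavy;
- the number $H_*$ of heavy sets disjoint from $T$ is $o(K^j)$.

Build a set $S$ greedily, starting from the empty set. At each step, add a location that belongs to the largest number of heavy sets not yet met by $S$. If $H$ heavy sets remain unmet, some element of $T$ belongs to at least $(H-H_*)/K$ of them. Each step therefore multiplies $(H-H_*)_+$ by at most $1-1/K$. Initially $H\le n^j$, so after $\lceil jK\log n\rceil$ steps we have $H\le H_*+1$.

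Every $j$-subset of $T\setminus S$ is either an unmet heavy set or is not heavy. Hence $\binom{|T\setminus S|}{j}=o(K^j)$, which gives $|T\setminus S|=o(K)$.

Finally, take $m_2=\lceil V\sqrt\Lambda\rceil$ unused measurements, and keep those $i\in S$ with $\zeta_i\ge\frac12\Lambda^{1/4}$. By (5), each element of $S$ is misclassified with probability $\exp(-\Omega(\sqrt\Lambda))$. Since $|S|=O(K\Lambda)$, the expected number of these errors is $o(K)$. The total number of measurements is $\lceil m(c)/\rho^2\rceil+m_2\le m(c')$ for large $n$. □

### C. An All-or-Nothing Threshold

Call $c$ *tractable* if some randomized polynomial-time algorithm recovers $T$ from $m(c)$ measurements along an infinite sequence of $n$. Let $c^*=c^*(\theta,\nu)$ be the infimum of the tractable values. Every $c>c^*$ is tractable, since measurements can be ignored. The next theorem shows that almost nothing can be found below $c^*$.

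**Theorem 4:** The threshold satisfies $\nu/(1+\nu)\le c^*\le1$ and has the following properties.

(a) Let $0<c<c^*$ and $0<\gamma<(1-\sqrt{c/c^*})^2$. Every polynomial-time estimator with $m(c)$ measurements and $\mathbb E|\hat T|\le K$ obeys

$$\mathbb E|\hat T\cap T|\le K(K/n)^\gamma\quad\text{for all large }n. \tag{9}$$

If also $\gamma<\theta/(1-\theta)$, the probability in (8) decays faster than every power of $n$.

(b) The equality $c^*=1$ holds if and only if all such estimators obey (9) for every $c\in(0,1)$ and every $0<\gamma<(1-\sqrt c)^2$. The exponent $(1-\sqrt c)^2$ is attained by correlation thresholding.

*Proof:* The lower bound on $c^*$ is (7). For $c>1$, (5) shows that thresholding at $\sqrt{(1+c)\Lambda}$ recovers $T$, so $c^*\le1$.

(a) The assumption on $\gamma$ means that $c/(1-\sqrt\gamma)^2<c^*$. Choose $\gamma<\alpha<1$ and $0<\rho<\sqrt\alpha-\sqrt\gamma$ with $c/\rho^2<c^*$. If (9) fails for infinitely many $n$, symmetry gives (2) for all large $n$ among them. Theorem 1(a) then makes every value above $c/\rho^2$ tractable, a contradiction. In the same way, Theorem 3 excludes (8) for every fixed $a$ and all large $n$.

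(b) If $c^*=1$, apply (a). If $c^*<1$, take $c\in(c^*,1)$ and truncate the output of a recovering algorithm to $K$ locations. Then $\mathbb E|\hat T\cap T|=(1-o(1))K$ along an infinite sequence, which violates (9). The last assertion is (6) with $\alpha=1$. □

*Remark 4:* Theorem 4 does not decide whether $c^*=1$. It reduces that question to a much weaker task. For example, with $m(1/4)$ measurements, thresholding finds a fraction $(K/n)^{1/4+o(1)}$ of the support. Any polynomial-time estimator that returned $K$ locations containing a fraction $(K/n)^{0.24}$ of the support would prove $c^*<1$.

## V. CONCLUSION

For Gaussian measurements, voting over random projections turns any estimator satisfying (2) into a nearly complete support estimate, and gradually weighted ℓ₁-minimization finishes the reconstruction. The number of measurements grows by a factor arbitrarily close to $(\sqrt\alpha-\sqrt\gamma)^{-2}$, plus $9K$. This factor is optimal among support guarantees valid at all noise levels. For noisy random binary signals, it follows that weak and nearly complete recovery have the same polynomial-time threshold. The value of that threshold, and the extension to non-Gaussian matrices, remain open.
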